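# Solving Linear Constraints with Noise: A Dichotomy over Ordered Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible system of linear equations or inequalities can be solved in polynomial time. Guruswami and Raghavendra showed that this fails badly once an arbitrarily small fraction of the constraints is corrupted. Some kinds of constraints do tolerate such noise, and over finite domains Barto and Kozik determined which. No such classification was known for arithmetic constraints over the rationals.

We prove a dichotomy for every finite set of constraints over any linearly ordered domain, provided it includes $x\le y$. The other constraints are arbitrary. Either semidefinite programming nearly satisfies every nearly satisfiable instance, or doing so is Unique-Games-hard. The main step shows that noise can be tolerated only if a constant number of values suffices to nearly satisfy every satisfiable instance.

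For convex constraints on a bounded interval, this condition is also sufficient. For linear inequalities over $\mathbb Q$ the answer is explicit: apart from systems with a constant solution, only weakened linear relaxations of Boolean clauses tolerate noise.

## 1 Introduction

Fix a finite set $\Gamma$ of allowed constraints, called a *language*. We are given a system of such constraints, and some assignment satisfies a fraction $1-\varepsilon$ of them. The language is *robustly solvable* if we can efficiently satisfy a fraction $1-\delta$, where $\delta\to0$ as $\varepsilon\to0$.

Guruswami and Raghavendra [11] proved that linear equations over $\mathbb Q$ admit no such algorithm, and neither do the linear inequalities that arise in learning a halfspace. They contrasted this with 2SAT and Horn SAT, which are robustly solvable [20]. The contrast raises the question of where the boundary lies. Their results do not locate it, because the hard systems in [11], and even the three-variable equations in [12], use a set of constraints that grows as $\varepsilon$ shrinks.

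We find a general obstruction, which is the need for precision. Call $\Gamma$ *almost finite* if, for every $\delta>0$, one finite set of values suffices to satisfy a fraction $1-\delta$ of every satisfiable instance. We show that a language containing $\le$ is hard unless it is almost finite. The two subsections below describe the consequences and the earlier work.

### 1.1 Constraints over an ordered domain

Over finite domains, linear equations are not robustly solvable [14]. Guruswami and Zhou [13] conjectured that they are the only obstruction, and Barto and Kozik [3] proved this using semidefinite programming (SDP). Recent work treats promise problems, again over finite domains [6, 7].

Over infinite domains, even exact satisfiability has no dichotomy [4]. The closest results on noise concern relations that depend only on the relative order of their arguments. Assuming the Unique Games Conjecture, Guruswami, Håstad, Manokaran, Raghavendra and Charikar [10] proved ordering problems approximation resistant, and Tamaki and Yoshida [19] classified robust solvability for languages definable in $(\mathbb Q,<)$. Such languages cannot express addition, scaling or constants.

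Our main result (Theorem 6.1) covers **every** language containing $\le$, over **every** linearly ordered set. If the language is almost finite and its basic SDP is sound near value one, it is robustly solvable. Otherwise there is a fixed $\delta>0$ such that, for every $\varepsilon>0$, distinguishing value $1-\varepsilon$ from value $1-\delta$ is Unique-Games-hard.

No definability assumption is made. The theorem applies to polyhedra, to spectrahedra, and to Diophantine constraints whose exact satisfiability is undecidable. The reduction also rules out constant-factor approximation for Linear Cut (Corollary 5.2).

### 1.2 Linear and convex programs

For convex relations on a bounded interval, we show that the SDP condition follows from almost finiteness (Theorem 7.2). Thus *a bounded convex language containing $\le$ is robustly solvable if it is almost finite, and hard otherwise*. This covers linear programs with bounded variables in which each constraint is an entire polytope.

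Both sides contain phenomena that finite domains lack. Some robustly solvable languages need unboundedly many values for exact solutions. Some hard languages are robustly solvable on every finite subdomain.

When each constraint is a single weak or strict linear inequality over $\mathbb Q$, we need neither boundedness nor the relation $\le$ (Theorem 8.2). Such a language is robustly solvable in two cases:

- One constant satisfies all of its inequalities.
- After one affine change of variable, each inequality is implied on $[0,1]$ by a clause inequality $\ell_1+\dots+\ell_s\ge1$, where each $\ell_i$ is $x_i$ or $1-x_i$.

Every other such language is hard.

The hardness results are conditional on the Unique Games Conjecture [15], which enters only through Theorems 2.6 and 2.7. We do not claim that almost finiteness is decidable. Languages without $\le$ are left open, except for those of Theorem 8.2.

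## 2 Preliminaries

A language $\Gamma$ is a finite set of relations on a nonempty set $A$. We write $r$ for its largest arity. An *instance* $I$ is a rational probability distribution on finitely many constraints. Each constraint applies a relation of $\Gamma$ to variables that need not be distinct.

The *value* of an assignment is the weight of the constraints it satisfies. The maximum value is $\mathrm{opt}(I)$, and the maximum over assignments into $F\subseteq A$ is $\mathrm{opt}_F(I)$. "UG-hard" means NP-hard under the Unique Games Conjecture.

**Definition 2.1.** $\Gamma$ is *robustly solvable* if for every $\delta>0$ there are $\varepsilon>0$ and a randomized polynomial-time algorithm that finds an assignment of value at least $1-\delta$ whenever $\mathrm{opt}(I)\ge1-\varepsilon$.

**Definition 2.2.** $\Gamma$ is *hard with noise* if there is $\delta>0$ such that, for every $\varepsilon\in(0,\delta)$, it is UG-hard to distinguish $\mathrm{opt}(I)\ge1-\varepsilon$ from $\mathrm{opt}(I)\le1-\delta$.

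**Definition 2.3.** $\Gamma$ is *almost finite* if for every $\delta>0$ there is a finite set $F_\delta\subseteq A$ such that $\mathrm{opt}_{F_\delta}(I)\ge1-\delta$ for every satisfiable $I$.

This is an approximate relative of the sampling condition of [5], where solutions are exact and the finite set grows with the instance. Applying it to the constraints satisfied by an optimal assignment gives, for every instance,

$$\mathrm{opt}_{F_\delta}(I)\ge\mathrm{opt}(I)-\delta. \tag{1}$$

**Fact 2.4.** *If $\Gamma$ is not almost finite, there is $\delta_0>0$ with the following property. For every $N$ there is a satisfiable instance on which every assignment with at most $N$ distinct values violates weight more than $\delta_0$.*

*Proof.* Take $\delta_0$ for which Definition 2.3 fails. The substructures of $(A,\Gamma)$ with at most $N$ elements have finitely many isomorphism types. Let $F$ be the union of one copy of each. An assignment with at most $N$ values can be moved into $F$ without changing its value. So any satisfiable instance with $\mathrm{opt}_F<1-\delta_0$ will do. □

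For finite $F\subseteq A$, a solution of the *basic SDP over $F$* consists of a unit vector $u_0$, vectors $u_{v,a}$ for each variable $v$ and each $a\in F$, and a distribution $\mu_C$ on assignments into $F$ to the variables of each constraint $C$. For all variables $v,w$ of $C$ we require

$$\langle u_{v,a},u_0\rangle=\Pr_{\mu_C}[x_v=a],\qquad \langle u_{v,a},u_{w,b}\rangle=\Pr_{\mu_C}[x_v=a,\ x_w=b].$$

The maximum of $\mathbf E_C\Pr_{\mu_C}[C\text{ holds}]$ is denoted $\mathrm{sdp}_F(I)$.

**Definition 2.5.** $\Gamma$ is *SDP-sound* if for every $\delta>0$ there is $\varepsilon>0$ such that, for all finite $F$ and all $I$, $\mathrm{sdp}_F(I)\ge1-\varepsilon$ implies $\mathrm{opt}(I)\ge1-\delta$.

We use three known results.

**Theorem 2.6 ([10]).** *For every $\eta>0$ there is $k$ such that the following cases are UG-hard to distinguish, for a loopless digraph $(V,E)$ of total edge weight one.*

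- *Some map $h:V\to[k]$ has $h(u)<h(v)$ on edges $(u,v)$ of total weight at least $1-\eta$.*
- *In every linear ordering of $V$, the forward edges have weight at most $1/2+\eta$.*

This is the hardness of Maximum Acyclic Subgraph. The bound $k$ is usually left out of the statement, and comes from the completeness proof. There each vertex is a point of a long code over $[k]$, where $k$ is the size of a fixed gap graph, and it is ranked by one of its coordinates.

**Theorem 2.7 ([17, 18]).** *Fix $\Gamma$, a finite set $F$, and $\eta>0$.*

1. *If some instance $J$ has $\mathrm{sdp}_F(J)\ge c$ and $\mathrm{opt}_F(J)\le s$, then it is UG-hard to distinguish $\mathrm{opt}_F\ge c-\eta$ from $\mathrm{opt}_F\le s+\eta$.*
2. *Given $I$ with $\mathrm{sdp}_F(I)\ge c$, a randomized polynomial-time algorithm finds an assignment of value at least $\inf\{\mathrm{opt}_F(J):\mathrm{sdp}_F(J)\ge c-\eta\}-\eta$.*

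**Theorem 2.8 ([2, 3]).** *Suppose a language on a finite domain is preserved by idempotent symmetric operations of all arities. Then it has bounded width, and is robustly solvable with $\delta=O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$.*

## 3 Overview of the Proof

Suppose $\Gamma$ is not almost finite. We have a satisfiable instance $I$ that needs many values, and we know nothing else about it. In particular, we may be unable to express a strict order. Writing $x_u\le x_v$ on the edges of a digraph achieves nothing by itself, since a constant assignment satisfies all these constraints. We use $I$ to rule out such assignments.

Sort the variables of $I$ by their intended values and split them into $N$ quantiles. For each vertex $v$ of the digraph and each set $S$ of $k$ quantiles, introduce a variable $x_{v,S}$. Its intended value comes from the $h(v)$-th quantile in $S$. Along an edge $(u,v)$ we can then require $x_{u,S}\le x_{v,S'}$ whenever $S$ and $S'$ interleave.

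If the digraph has no good ordering, most of these comparisons must be ties. Hence $x_{u,S}$ rarely changes when $S$ is replaced by an interleaving set.

Section 4 constructs a distribution under which agreement on interleaving sets forces almost as much agreement on *separated* sets $S^-<S^+$. The loss is independent of $k$, which matters because $k$ grows as $\varepsilon\to0$. A quantile between $S^-$ and $S^+$ is then squeezed between two equal values. So every good assignment is nearly constant on most quantiles, and this contradicts the choice of $I$ (Section 5).

For almost finite languages, the finite-domain theory of SDPs completes the dichotomy (Section 6). Sections 7 and 8 sharpen the criterion for convex and for linear constraints.

## 4 Interleaved and Separated Sets

For sets of integers, $S<T$ means $\max S<\min T$. A *frame* in $[N]$ consists of nonempty sets $B_1<\dots<B_k$, together with two $k$-element sets $S^-,S^+$ and an index $i$ such that $S^-<\{i\}<S^+$. A *random transversal* of the frame takes one uniform element from each $B_j$, independently.

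**Lemma 4.1.** *For every $k$ and $\eta>0$ there are $N$ and a rational distribution on frames in $[N]$ with the following properties.*

1. *The index $i$ is within variation distance $\eta$ of uniform on $[N]$.*
2. *Let $S,S'$ be independent random transversals of the frame. Every family of unit vectors $(z_T)$, indexed by the $k$-subsets of $[N]$, satisfies*
$$\mathbf E\langle z_{S^-},z_{S^+}\rangle\ \ge\ \mathbf E\langle z_S,z_{S'}\rangle-\eta .$$

The use of Ramsey's theorem below was suggested by lower bounds for privately learning thresholds and finding an interior point [1, 8]. The exchange step is a finite form of the stability of Hilbert space [16].

*Proof.* We first show that, for $N_0$ large, every family of unit vectors indexed by the $k$-subsets of $[N_0]$ has a single frame satisfying the inequality with error $\eta/2$.

Fix a small $\zeta>0$ and a large integer $m$. Color each $2k$-subset of $[N_0]$ by the table of inner products among its $k$-subsets, rounded to intervals of length $\zeta$. Ramsey's theorem gives a monochromatic set of any prescribed size. Remove its last $2k$ elements and call the rest $H$. If two pairs $(T,T')$ of $k$-subsets of $H$ have the same order pattern, their inner products differ by at most $\zeta$. For overlapping pairs, this follows by padding $T\cup T'$ with removed elements.

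Consider two patterns of *disjoint* pairs that differ by exchanging an element of $T$ with an adjacent element of $T'$. Place the other $2k-2$ elements in $H$, forming sets $T_0$ and $T'_0$. Do so in a way that leaves elements $t_{-m}<\dots<t_m$ of $H$ at the position of the exchange. Put

$$a_j=z_{T_0\cup\{t_j\}},\qquad b=z_{T'_0\cup\{t_0\}},\qquad a^\pm=\frac1m\sum_{j=1}^m a_{\pm j}.$$

The numbers $\langle a_j,a_l\rangle$ with $j\ne l$ lie in one interval of length $\zeta$. Expanding the square gives $\|a^+-a^-\|^2\le4/m+2\zeta$.

The numbers $\langle a^-,b\rangle$ and $\langle a^+,b\rangle$ are averages of inner products of the two patterns. Therefore any inner products of these two patterns differ by at most

$$2\zeta+\sqrt{4/m+2\zeta}.$$

Any two disjoint patterns are connected by at most $k^2$ exchanges. So for suitable $\zeta$ and $m$, all inner products of disjoint pairs in $H$ are within $\eta/4$ of each other.

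Take any frame in $H$ with $|B_j|\ge8k/\eta$ for all $j$. Its two transversals intersect with probability at most $\eta/8$. Inner products lie in $[-1,1]$, so this frame satisfies the inequality with error $\eta/2$.

The Gram matrices of unit vectors form a compact convex set, and the inequality is linear in the Gram matrix. By the minimax theorem, one distribution on frames in $[N_0]$ satisfies it with error $\eta/2$ for all families. A nearby rational distribution has error at most $\eta$.

Finally, take $N\ge N_0/\eta$ and translate the frame by a uniform element of $\{0,\dots,N-N_0\}$. Property 2 holds for each translation separately, and property 1 now holds as well. □

## 5 The Verifier

**Theorem 5.1.** *Let $A$ be linearly ordered, and let $\Gamma$ be a language on $A$ containing $\le$. If $\Gamma$ is not almost finite, then it is hard with noise.*

*Proof.* Let $\delta_0$ be as in Fact 2.4 and set $\delta=\delta_0/(40r)$. Given $\varepsilon<\delta$, put $\eta=\varepsilon$. Take $k$ from Theorem 2.6, and then take $N$ and the frames from Lemma 4.1. Let $I$ be the instance that Fact 2.4 provides for $N$, and let $p$ be a satisfying assignment of $I$. None of these objects depends on the input digraph.

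Let $\nu$ be the distribution of the variable in a uniformly random position of a random constraint of $I$. Sort the variables by $p$ and cut $\nu$ into $N$ parts of equal mass, splitting atoms where necessary. This writes $\nu=\frac1N\sum_i\nu_i$, where

$$a\in\mathrm{supp}\,\nu_i,\quad b\in\mathrm{supp}\,\nu_j,\quad i<j\quad\Longrightarrow\quad p(a)\le p(b).$$

Given a digraph $(V,E)$, create a variable $x_a$ for each variable $a$ of $I$. Also create a variable $x_{v,T}$ for each $v\in V$ and each $k$-subset $T$ of $[N]$. The new instance is the distribution of the test made by the following verifier.

> Pick an edge $(u,v)$ according to its weight. Independently pick a frame, two independent transversals $S,S'$ of it, and a variable $a\sim\nu_i$. Make one of the following tests, each with probability $1/4$.
>
> 1. A random constraint of $I$, applied to the corresponding variables.
> 2. $x_{u,S}\le x_{v,S'}$.
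> 3. $x_{u,S^-}\le x_a$.
> 4. $x_a\le x_{u,S^+}$.

This instance can be written down in polynomial time.

**Completeness.** Let $h$ be as in Theorem 2.6. For each $j$, let $q_j$ be the value of $p$ at some variable in the support of $\nu_j$. Set $x_a=p(a)$. For $T=\{t_1<\dots<t_k\}$, set $x_{v,T}=q_{t_{h(v)}}$.

Tests 1, 3 and 4 always pass. Test 2 passes whenever $h(u)<h(v)$, since then $B_{h(u)}<B_{h(v)}$. The value is at least $1-\eta$.

**Soundness.** Suppose every ordering of $V$ has forward weight at most $1/2+\eta$, and some assignment $x$ has value at least $1-\delta$. Each of the four tests then fails with probability at most $4\delta$.

Pick a frame, and an independent transversal $S_v$ for every vertex $v$. Order the vertices by $x_{v,S_v}$, breaking ties at random. The expected forward weight is

$$\Pr[x_{u,S}\le x_{v,S'}]-\tfrac12\Pr[x_{u,S}=x_{v,S'}].$$

This is at most $1/2+\eta$, so $\Pr[x_{u,S}\ne x_{v,S'}]\le8\delta+2\eta$. Comparing two independent transversals at $u$ with a third one at $v$ gives

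$$\Pr[x_{u,S}\ne x_{u,S'}]\le16\delta+4\eta .$$

Define a unit vector $z_T$ with coordinates indexed by $V\times A$. Its $(w,c)$ coordinate is $\sqrt{\Pr[u=w]}$ if $x_{w,T}=c$, and zero otherwise. Then $\langle z_T,z_{T'}\rangle=\Pr_u[x_{u,T}=x_{u,T'}]$. Lemma 4.1 yields

$$\Pr[x_{u,S^-}\ne x_{u,S^+}]\le16\delta+5\eta. \tag{2}$$

Together with Tests 3 and 4, this implies

$$\Pr[x_a\ne x_{u,S^-}]\le24\delta+5\eta .$$

Let $c_i$ be a most likely value of $x_a$ for $a\sim\nu_i$. Given $i$, the choice of $a$ is independent of $x_{u,S^-}$. Hence $\Pr[x_a\ne c_i]\le24\delta+5\eta$. Since $i$ is within $\eta$ of uniform,

$$\nu\{a:x_a\notin\{c_1,\dots,c_N\}\}\le24\delta+6\eta .$$

Change all these exceptional values to $c_1$. The resulting assignment to $I$ has at most $N$ distinct values. It violates weight at most

$$4\delta+r(24\delta+6\eta)\le34r\delta<\delta_0,$$

which contradicts the choice of $I$. □

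In *Linear Cut*, we are given a weighted digraph with terminals $t_1,\dots,t_N$. We must delete edges of minimum total weight so that no $t_j$ reaches a $t_i$ with $i<j$. An $O(\log N)$-approximation is known [9].

**Corollary 5.2.** *Linear Cut is UG-hard to approximate within any constant factor.*

*Proof.* Read each edge $(u,v)$ as the constraint $x_u\le x_v$, and fix the value of $t_i$ to be $i$. The violated edges of any assignment form a cut. Conversely, after a cut is removed, we satisfy all remaining edges by giving each vertex the largest index of a terminal that reaches it, or $0$ if there is none.

Use Test 2 and the tests $x_{u,S^-}\le t_i$ and $t_{i+1}\le x_{u,S^+}$, with equal weights. The completeness argument, with $q_j=j$, gives a cut of weight at most $\eta$.

In the soundness case, a cut of weight $\delta$ gives (2). It also gives $x_{u,S^-}<x_{u,S^+}$ with probability at least $1-8\delta$. Thus $24\delta+5\eta\ge1$, and $\eta$ is arbitrarily small. □

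## 6 The Dichotomy: Putting the Pieces Together

**Theorem 6.1 (Main Result).** *Let $\Gamma$ be any language containing $\le$ on a linearly ordered set. If $\Gamma$ is almost finite and SDP-sound, then it is robustly solvable. Otherwise it is hard with noise.*

*Proof.* By Theorem 5.1 we may assume that $\Gamma$ is almost finite.

Suppose $\Gamma$ is SDP-sound. Given $\delta$, take $\varepsilon\le\delta$ as in Definition 2.5, and put $F=F_{\varepsilon/3}$. If $\mathrm{opt}(I)\ge1-\varepsilon/3$, then $\mathrm{sdp}_F(I)\ge1-2\varepsilon/3$ by (1). Also by (1), every $J$ with $\mathrm{sdp}_F(J)\ge1-\varepsilon$ has $\mathrm{opt}_F(J)\ge1-\delta-\varepsilon/3$. Theorem 2.7(2), with $\eta=\varepsilon/3$, therefore finds an assignment to $I$ of value at least $1-2\delta$.

Suppose $\Gamma$ is not SDP-sound, and let $\delta$ witness this. For every $\varepsilon<\delta/4$ there are $F$ and $J$ with $\mathrm{sdp}_F(J)\ge1-\varepsilon$ and $\mathrm{opt}(J)<1-\delta$. Both bounds persist when $F$ is enlarged to contain $F_{\delta/4}$. By Theorem 2.7(1), it is UG-hard to distinguish $\mathrm{opt}_F\ge1-2\varepsilon$ from $\mathrm{opt}_F\le1-\delta+\varepsilon$. In the first case $\mathrm{opt}\ge1-2\varepsilon$. In the second, (1) gives $\mathrm{opt}\le1-\delta/2$. □

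## 7 Convex Constraints

In this section $A$ is $[0,1]$ or $[0,1]\cap\mathbb Q$. In the second case, convexity refers to rational convex combinations. A language on $\mathbb R$ or $\mathbb Q$ whose relations other than $\le$ are bounded reduces to this setting by clamping and rescaling.

We first show that an almost finite language need only be solved up to a fixed partition of the interval.

**Lemma 7.1.** *Let $\Gamma$ be almost finite and contain $\le$, and let $\delta>0$. There are a finite partition of $[0,1]$ into points and open intervals, called cells, a finite set $F\subseteq A$, and a random map $\varphi$ from cells to $F$, with the following property. Whenever a product of cells $K_1\times\dots\times K_s$ meets a relation $R\in\Gamma$,*
$$\Pr[(\varphi(K_1),\dots,\varphi(K_s))\in R]\ge1-\delta .$$

*Proof.* Put $\gamma=\delta/(5r+1)$ and $F=F_\gamma$. Any finite weighted collection of tuples from the relations of $\Gamma$ is a satisfiable instance, with elements of $A$ as its variables. By the minimax theorem, some random map into $F$ preserves each tuple of the collection with probability at least $1-\gamma$. By compactness of the space of probability measures on $F^A$, one random map $f:A\to F$ does this for all tuples.

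We claim that, on each side of every point of $[0,1]$, there is an adjacent open interval on which $\Pr[f(a)\ne f(b)]\le5\gamma$ for all $a,b\in A$. Otherwise there is a strictly monotone sequence $a_1,b_1,a_2,b_2,\dots$ with $\Pr[f(a_i)\ne f(b_i)]>5\gamma$ for all $i$.

Pass to a subsequence on which each indicator $\mathbf 1[f(a_i)=c]$, for $c\in F$, converges weakly in $L^2$ to some $g_c$. Then

$$\lim_i\lim_j\Pr[f(a_i)<f(a_j)]=\sum_{c<c'}\langle g_c,g_{c'}\rangle=\lim_i\lim_j\Pr[f(a_i)>f(a_j)].$$

Since $\le$ belongs to $\Gamma$, one of these two limits is at most $\gamma$. Hence $\Pr[f(a_i)\ne f(a_j)]\le3\gamma$ for some $i<j$. But $f(b_i)$ lies between $f(a_i)$ and $f(a_j)$ except with probability $2\gamma$. This gives $\Pr[f(a_i)\ne f(b_i)]\le5\gamma$, a contradiction.

By compactness of $[0,1]$, there is a finite partition in which every open cell lies in one of these intervals. Let $\varphi(K)$ be the value of $f$ at a fixed point of $K\cap A$, or any element of $F$ if that set is empty. For a product of cells containing a tuple of $R$, the failure probability is at most $\gamma+5r\gamma=\delta$. □

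**Theorem 7.2.** *Let $\Gamma$ be a language of convex relations on $A$ that contains $\le$. If $\Gamma$ is almost finite, then it is robustly solvable. Otherwise it is hard with noise.*

*Proof.* By Theorem 6.1 it suffices to show that an almost finite $\Gamma$ is SDP-sound. Fix $\delta$, and take the cells, $F$ and $\varphi$ from Lemma 7.1. Consider an SDP solution of value at least $1-\varepsilon$ over an arbitrary finite subset of $A$. We show that $\mathrm{opt}\ge1-(3^r+4)\delta$ when $\varepsilon$ is small enough in terms of $\Gamma$ and $\delta$.

**Step 1: passing to a fixed domain.** We use two operations on SDP solutions. Taking tensor products of the vectors corresponds to taking independent copies of each local distribution. Adding the vectors whose labels have the same image corresponds to applying a function to the labels.

Take $T$ independent copies of the solution, and average the $T$ labels. If a constraint $C$ failed with probability $\varepsilon_C$, then by convexity it now fails with probability at most $T\varepsilon_C$.

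Choose $\omega>0$ so that every open cell is longer than $2\omega$. By Chebyshev's inequality, each variable is now within $\omega$ of its mean except with probability $1/(T\omega^2)$. This window meets at most three cells. So for each constraint, at most $3^r$ products of cells meet the windows of its variables.

Call a constraint *retained* if $\varphi$ maps into its relation every one of these products that meets the relation. Fix $\varphi$ so that the constraints not retained have weight at most $3^r\delta$, and discard them. Replace each label by the image of its cell under $\varphi$. We obtain an SDP solution over $F$ whose total weighted failure probability on retained constraints is at most

$$\varepsilon'=T\varepsilon+\frac r{T\omega^2}.$$

By choosing $T$ and then $\varepsilon$, we can make $\varepsilon'$ arbitrarily small while $F$ and the cells stay fixed.

**Step 2: choosing cells.** We use a gap between scales and a Gaussian perturbation, both familiar from robust SDP rounding [3, 7]. Let $\theta_0>0$ be small, let $L=\lceil|F|^r/\delta\rceil$, and put $\theta_{j+1}=\theta_j^{10}$. Arrange that $\varepsilon'\le\delta\theta_L$.

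Each local distribution has at most $|F|^r$ atoms. So for some $\theta=\theta_j$ with $j<L$, the constraints having an atom with probability in $[\theta^{10},\theta)$ have weight at most $\delta$. Discard them. Also discard the retained constraints that fail with probability at least $\theta$. These have weight at most $\varepsilon'/\theta\le\delta$.

Call a variable *fixed at $a$* if it differs from $a$ with probability less than $\theta$, and *free* if there is no such $a$. Let $g$ be a standard Gaussian vector in the orthogonal complement of $u_0$. Set $y_v=a$ if $v$ is fixed at $a$. If $v$ is free, set

$$y_v=\sum_{a\in F}a\big(\|u_{v,a}\|^2+\theta\langle g,u_{v,a}\rangle\big).$$

Assign to $v$ the cell containing $y_v$, or any cell if $y_v\notin[0,1]$. Below, implied constants depend only on $r$, $F$ and the cells.

Fix a remaining constraint $C$. Call a local assignment $t$ *heavy* if $\mu_C(t)\ge\theta$. Every heavy assignment satisfies $C$ and agrees with the fixed variables. Every other assignment has probability below $\theta^{10}$.

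The SDP vectors of $C$ have the same Gram matrix as the corresponding indicator functions in $L^2(\mu_C)$. Hence the free coordinates are jointly distributed as

$$y_v=\sum_t\lambda_t t_v,\qquad \lambda_t=\mu_C(t)+\theta G_t,$$

where the $G_t$ are centered Gaussians with $\sum_tG_t=0$ and $\mathbf E\,G_t^2\le\mu_C(t)$.

Except with probability $O(\sqrt\theta)$, we have $|G_t|\le\theta^{-1/4}\sqrt{\mu_C(t)}$ for all $t$. Then $\lambda_t>0$ for heavy $t$, and $|\lambda_t|\le2\theta^5$ for all other $t$. Normalizing the heavy weights gives a convex combination $\tilde y$ of satisfying assignments. It equals $y$ on the fixed variables and is within $O(\theta^5)$ of $y$ on the free ones.

The label of a free variable $v$ has variance $\Omega(\theta)$, so $y_v$ is Gaussian with variance $\Omega(\theta^3)$. It therefore lies within $\theta^4$ of a cell endpoint with probability $O(\theta^{5/2})$.

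Take $\theta_0$ small enough. Then, with probability at least $1-\delta$, every free $v$ in $C$ has $y_v$ and $\tilde y_v$ in the same open cell. This remains true if the weights defining $\tilde y$ are replaced by nearby rationals. Thus the product of the assigned cells meets the relation of $C$.

Finally, apply a fresh copy of $\varphi$ to the assigned cells. This loses at most another $\delta$ in expectation, for a total loss of $(3^r+4)\delta$. □

**A robustly solvable language with no finite set of solution values.** On $[0,1]$, take

$$x\le y,\qquad y\ge2x,\qquad 2y\ge x,\qquad x=0,\qquad x=1 .$$

Satisfiable instances can force every value $2^{-n}$. Now round positive values down to powers of two, and send values below $2^{-j}$ to zero, where $j$ is uniform in $[L]$. Only $2y\ge x$ can fail, and it does so with probability at most $1/L$. The language is almost finite, and hence robustly solvable.

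**A hard language whose finite restrictions are all easy.** On $[0,1]$, take

$$x\le y,\qquad y=2x,\qquad y=2x-1,\qquad z\ge x+y,\qquad z\ge x+y-1 .$$

These relations are preserved by $\min$, so Theorem 2.8 applies to every finite subdomain.

Suppose the language were almost finite. Take $\varphi$ from Lemma 7.1 with $\delta=1/100$, view it as a function on $[0,1]$, and put $e(a)=\varphi(a)-a$. Let $x,y$ be independent and uniform, and let $z=x+y\bmod1$. Fix $\varphi$ so that each of

$$e(2x\bmod1)=2e(x),\qquad e(z)\ge e(x)+e(y)$$

fails with probability at most $2\delta$.

The distribution of $|e(x)|$ has no atoms, so we can choose $\tau$ with $\Pr[|e(x)|>\tau]=1/10$. The first relation gives $\Pr[|e(x)|>\tau/2]\le1/10+2\delta$. The second relation fails whenever $e(x)>\tau$ or $e(z)<-\tau$ and the other two terms have absolute value at most $\tau/2$. Since $x,y,z$ are pairwise independent, this happens with probability at least $\frac1{10}(\frac45-4\delta)>2\delta$. This is a contradiction, so the language is hard with noise.

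## 8 Linear Inequalities over Rationals

Now let $A=\mathbb Q$. Each relation is a single inequality $\sum_i a_ix_i\rhd b$ with rational coefficients, where $\rhd$ is $\ge$ or $>$ and every $a_i$ is nonzero. The *favorable end* of an interval $[D,U]$ for $x_i$ is $U$ if $a_i>0$, and $D$ if $a_i<0$.

**Definition 8.1.** $\Gamma$ is *clausal* if there are rationals $D\le U$ such that every inequality of $\Gamma$ holds whenever all its variables lie in $[D,U]$ and at least one is at its favorable end.

This is a linear feasibility condition on $(D,U)$. For example, $\{x+y\ge1,\ x+y\le1,\ x\ge1\}$ is clausal, while $\{x+y\ge1,\ x+y<1\}$ is not.

**Theorem 8.2.** *A clausal language is robustly solvable with $\delta=O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$. Every other finite set of linear inequalities is hard with noise.*

*Proof.* **Hardness.** Define a relation $(d,u)\prec(d',u')$ on $\mathbb Q^2$ as follows. Each inequality of $\Gamma$ must hold whenever one variable $x_j$ is set to $u'$ (if $a_j>0$) or $d'$ (if $a_j<0$), and every other variable is set to $d$ or $u$. This is a conjunction of some fixed number $m$ of constraints of $\Gamma$, so it is convex.

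If $\prec$ has a directed cycle, averaging around the cycle gives a pair with $(d,u)\prec(d,u)$. Then $[\min(d,u),\max(d,u)]$ witnesses that $\Gamma$ is clausal. So if $\Gamma$ is not clausal, $\prec$ is acyclic. On the other hand, for large $K$ we have $(-K^i,K^i)\prec(-K^j,K^j)$ whenever $1\le i<j$.

Replace each vertex of the digraph in Theorem 2.6 by a pair of variables, and each edge by the $m$ constraints defining $\prec$. Completeness is at least $1-\eta$. Under any assignment, the edges with all $m$ constraints satisfied form an acyclic subgraph. Soundness is therefore at most $1-(1/2-\eta)/m$.

**Algorithm.** If $D=U$, this constant satisfies everything. Otherwise rescale $[D,U]$ to $[0,1]$. Each inequality takes the form

$$\sum_iw_i\ell_i\rhd\beta,\qquad \ell_i\in\{x_i,1-x_i\},\qquad w_i>0,\qquad w_i\rhd\beta .$$

Clamping to $[0,1]$ preserves it, since either some literal ends at $1$ or no literal decreases. We now construct a map $\psi$ on $[0,1]$ that has finite range and preserves every inequality.

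Solving an inequality for its $j$-th literal gives

$$T_j(\ell)\rhd1-\ell_j,\qquad\text{where}\quad T_j(\ell)=1-\frac\beta{w_j}+\sum_{i\ne j}\frac{w_i}{w_j}\ell_i .$$

Let $\Lambda$ be the smallest subset of $[0,1/2]$ that contains $0$ and $1/2$ and is closed under every $T_j$ whenever the result is at most $1/2$. If $e=T_j(\ell)\le1/2$, then $\beta>0$ and

$$e=\sum_{i\ne j}\ell_i+\Big(\frac{w_j}\beta-1\Big)(1-e)+\sum_{i\ne j}\Big(\frac{w_i}\beta-1\Big)\ell_i . \tag{3}$$

All terms on the right are nonnegative. Let $\kappa\in(0,1]$ be a lower bound on the nonzero numbers $w_i/\beta-1$ in inequalities with $\beta>0$. By induction using (3), every positive element of $\Lambda$ is at least $\kappa/2$. Hence an output either equals one of its inputs or exceeds all of them by at least $\kappa^2/2$. So every element has a derivation of bounded depth, and $\Lambda$ is finite.

For $d\in[0,1/2]$, let $d^+$ be the least element of $\Lambda$ that is at least $d$. For a small rational $\xi>0$ and $e\in\Lambda$, put $\xi_e=\xi^{|\Lambda\cap[e,1/2]|}$. Define $\psi(d)=d$ for $d\in\Lambda$, and $\psi(d)=d^+-\xi_{d^+}$ otherwise. Extend $\psi$ to $[0,1]$ by $\psi(1-d)=1-\psi(d)$.

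Consider a satisfied inequality. If two literals are at least $1/2$, they remain so, and the inequality still holds. If all literals are below $1/2$, then either none moves, or $\sum_iw_i\ell_i^+>\beta$. In the latter case a small enough $\xi$ preserves the inequality.

It remains to treat the case where only $\ell_j$ is at least $1/2$. Put $d=1-\ell_j$ and $e=T_j(\ell^+)$. Then $e\ge d$, and the closure property of $\Lambda$ gives $e\ge d^+$. There are four possibilities.

- If $e>d^+$, a small enough $\xi$ preserves the inequality.
- If $e=d^+=d$, then $T_j(\ell^+)=T_j(\ell)$, and no literal moves.
- If $e=d^+>d$ and every $\ell_i^+<e$, then $T_j(\psi(\ell))=e-O(\xi\xi_e)>e-\xi_e=\psi(d)$.
- If $e=d^+>d$ and some $\ell_i^+=e$, then (3) forces $w_i=w_j=\beta$ and forces all other inputs to be zero. Since $w_j\rhd\beta$, the inequality is weak. It holds because $T_j(\psi(\ell))=\psi(\ell_i)\ge e-\xi_e=\psi(d)$.

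Only finitely many conditions on $\xi$ arise, so one choice works throughout. For small $\xi$, the map $\psi$ also fixes its finite range $F$ pointwise.

It follows that $\mathrm{opt}_F=\mathrm{opt}$. By convexity, the operations $\psi\big((x_1+\dots+x_n)/n\big)$ preserve the restriction of $\Gamma$ to $F$. They are symmetric and idempotent, so Theorem 2.8 applies. □

**Corollary 8.3.** *Let $\Gamma$ be a finite set of linear equations and inequalities over $\mathbb Q$ that contains $x\le y$. Split each equation into its two inequalities. If the resulting language is clausal, then $\Gamma$ is robustly solvable. Otherwise it is hard with noise.*

*Proof.* An equation is the conjunction of its two inequalities. Conversely, either inequality can be expressed by replacing one variable of the equation with a fresh variable and comparing the two using $\le$. Both substitutions change the violated weight by at most a constant factor, so Theorem 8.2 applies. □
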